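\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,geometry,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\newcommand{\supp}{\operatorname{supp}}
\newcommand{\spa}{\operatorname{span}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A note on the Moment Problem and the nearest feasible point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask when the alternating projection sequence for an affine subspace and the cone of a separable Hilbert lattice converges to the feasible point nearest to its starting point. For a strictly feasible problem with finitely many constraints in an atomless lattice, this happens from every non-negative starting point if and only if the constraints can be given by pairwise disjoint vectors. In any codimension, we classify the subspaces for which it happens with every consistent right-hand side; when all starting points are allowed, they are the orthogonal differences of two nested sublattices. We also give a necessary and sufficient condition for the homogeneous problem alone.
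\end{abstract}
\maketitle

\section{Introduction}
Two basic tasks are attached to a pair of intersecting closed convex sets in a Hilbert space. The {\em convex feasibility problem} asks for some common point, and the {\em best approximation problem} asks for the common point nearest to a given $x$. For two affine subspaces, von Neumann's theorem \cite{vN} says that projecting alternately on the two sets, starting from $x$, solves both problems, with convergence in norm. For general convex sets, weak convergence to a common point survives \cite{Bregman}, but two things are lost: the convergence need not be in norm \cite{Hundal}, and the limit need not be the nearest point, even in the plane. Dykstra's algorithm restores both by means of correction terms \cite{BD}. Bauschke, Burachik, Herman and Kaya \cite{BBHK} found situations in which the corrections are unnecessary, notably for a line and a square, and asked for further cases.

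In the {\em moment problem}, the two sets are the cone $X^+$ of a Hilbert lattice $X$ and a translate of a closed linear subspace $A$ of finite codimension $N$. Here research has concentrated on the first loss. Bauschke and Borwein \cite[Section 5]{BB} obtained norm convergence in each of these cases:
\begin{itemize}
\item the orthogonal projection on $A^\perp$ is a positive operator;
\item $A^\perp\cap X^+=\{0\}$;
\item $N=1$.
\end{itemize}
Battistoni and Miglierina \cite{BM} obtained it for the homogeneous problem when $A^\perp$ has a basis of pairwise disjoint vectors, by splitting the iteration into problems of codimension one. They also treated certain bases in $\ell^2(\N)$ whose supports overlap in a finite set.

Our goal is to study the second loss. It turns out that the disjointness assumption of \cite{BM} gives more than convergence: from a non-negative starting point, the limit is the nearest feasible point. This raises the converse question of how much disjointness is forced by that conclusion. To our knowledge the question has not been considered before. We answer it, and we extend the answer to infinite codimension.

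The paper is organized as follows. Section 2 contains the notation and two tools, one for proving that the limit is the nearest point and one for drawing consequences from this property.

In Section 3 we prove our main result: in an atomless lattice and in finite codimension, the nearest point property for a single strictly feasible right-hand side is equivalent to the existence of a disjoint basis of $A^\perp$.

In Section 4 we allow atoms and any codimension, and we classify the subspaces which have the property for all right-hand sides. Besides disjoint constraints, exactly one further building block appears, namely the spaces of martingale differences. The convergence is then always in norm.

In Section 5 we go back to the homogeneous problem studied in \cite{BM} and characterize the property for an arbitrary closed linear subspace. In $\ell^2(\N)$ the criterion is a test on pairs of columns of the projection matrix.

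\section{Preliminary notions}
\subsection{Hilbert lattices and supports}
Throughout, $X$ is a separable real Hilbert lattice. By \cite[Cor.~2.7.5]{MN} and a change of density, we may take $X=L^2(Y,\mu)$ with $\mu$ a probability measure. Then $P_{X^+}x=x^+$, where $P_C$ denotes the metric projection on $C$. Subsets of $Y$ are measurable, and all relations between sets or functions hold modulo null sets. We put $\supp f\coloneqq\{f\neq0\}$ and $E^c\coloneqq Y\setminus E$. We write $X(E)$ for the space of functions vanishing off $E$, and $X^+(E)$ for its cone. Two functions are {\em disjoint} if their supports are.

A closed subspace $W$ contains an element whose support contains those of all the others; we call this set $\supp W$. Indeed, if $\{u_k\}$ is dense in the unit ball of $W$, Fubini's theorem shows that $\sum2^{-k}\lambda_ku_k$ works for almost every $(\lambda_k)\in[0,1]^\N$. The same holds for a closed convex set $H$ with $0\in H\subseteq X^+$: take $\sum 2^{-k}h_k/(1+\|h_k\|)$ with $\{h_k\}$ dense in $H$.

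We use the following standard facts (see \cite{Ando,MN,Schaefer}).
\begin{itemize}
\item An increasing norm-bounded net converges in norm to its supremum.
\item A closed subspace $L$ is a sublattice if and only if $P_L$ is a positive operator. A finite-dimensional sublattice has a basis of disjoint vectors.
\item If $w\in X$ vanishes nowhere and $\F$ is a sub-$\sigma$-algebra, then
$$M(w,\F)\coloneqq\{w\varphi\in X\colon \varphi\text{ is $\F$-measurable}\}$$
is a closed subspace, and a sublattice if $w>0$. The projection on it is
\begin{equation}\label{eq:cond}
g\mapsto w\,\E[wg\,|\,\F]\big/\E[w^2\,|\,\F].
\end{equation}
\end{itemize}
A {\em signed sublattice} is a space $\sigma M$, where $M$ is a closed sublattice and $\sigma\colon Y\to\{-1,1\}$ is measurable. The closed span of a family of pairwise disjoint vectors is an example. A {\em martingale difference space} is a space $L\ominus L'\coloneqq L\cap(L')^\perp$, where $L'\subseteq L$ are closed sublattices.

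\subsection{Reducing and repelling sets}
From now on $A$ is a closed linear subspace of $X$, and
$$V\coloneqq A^\perp,\qquad P\coloneqq P_A,\qquad Q\coloneqq I-P.$$
A set $E$ {\em reduces} $A$ if $P$ commutes with multiplication by $\chi_E$; equivalently, if $P$ leaves $X(E)$ invariant. We say that $E$ {\em repels} $F$ if
$$\ip{Pg}{h}\leq0\qquad\text{for all }g\in X^+(E),\ h\in X^+(F),$$
that is, if $Pg\leq0$ on $F$ for every $g\in X^+(E)$. This is a local form of the sign condition of Beurling and Deny \cite{BeDe}. The relation is symmetric, and it passes to subsets and to countable unions in each variable. Consequently, for every set $Z$, the family
$$\G(Z)\coloneqq\{F\subseteq Z\colon F\text{ repels }Z\setminus F\}$$
is a $\sigma$-algebra on $Z$. In fact it is closed under complements, and if $F_k\in\G(Z)$ for all $k$, then $\bigcap_k F_k$ repels each $Z\setminus F_k$, hence their union.

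\subsection{Results on alternating projections}
For $p\in X^+$ let $C_p\coloneqq(p+A)\cap X^+$. Every translate of $A$ which meets the cone has the form $p+A$ with $p\in X^+$. The {\em alternating projection sequences} starting from $b^0=x$ are
$$a^{n+1}\coloneqq p+P(b^n-p),\qquad b^{n+1}\coloneqq(a^{n+1})^+\qquad(n\geq0).$$
By Bregman's theorem \cite{Bregman}, they converge weakly to the same point of $C_p$. If $\{a^n\}$ converges in norm, so does $\{b^n\}$. Moreover,
\begin{equation}\label{eq:step}
P_{C_p}a^1=P_{C_p}x,\qquad a^{n+1}=a^n+P\big((a^n)^-\big)\quad(n\geq1).
\end{equation}

We call $p+A$ {\em exact} if the weak limit equals $P_{C_p}x$ for every $x\in X^+$, and {\em fully exact} if this holds for every $x\in X$. If $E$ reduces $A$, the sequences and the set $C_p$ split along $X=X(E)\oplus X(E^c)$. So each of the two properties holds if and only if it holds for both parts.

The first tool says that no correction is needed if the points at which a truncation has occurred never become positive again. It is a simple instance of the mechanism behind \cite{BD}.

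\begin{lem}\label{lem:suff}
Let $q\in X^+$, and let $\{d^n\}_{n\geq1}\subseteq q+A$ converge weakly to $d\in C_q$. Assume that $d^{n+1}=d^n+Pg^n$ with $g^n\in X^+$, and that $d^n\leq0$ on $\supp g^k$ whenever $k<n$. Then $d^n\to d$ in norm and $d=P_{C_q}d^1$.
\end{lem}
\begin{proof}
For $y\in C_q$ we have $d^n-y\in A$, so
$$\ip{d^n-d^1}{d^n-y}=\sum_{k<n}\ip{g^k}{d^n-y}\leq0.$$
The choice $y=d$ gives $\|d^n-d\|^2\leq\ip{d^1-d}{d^n-d}\to0$. Passing to the limit, we get $\ip{d^1-d}{y-d}\leq0$ for all $y\in C_q$.
\end{proof}

The second tool turns exactness into an inequality for $P$.

\begin{lem}\label{lem:test}
Let $c\in X^+$ vanish on a set $D$. Let $g\in X^+(D)$ satisfy $Pg\leq c$ on $D^c$, and let $u\in A$ satisfy $c+u\geq0$. Assume either that $c+A$ is fully exact, or that it is exact and $g\leq c+v$ for some $v\in V$. Then
$$\int_D(Pg)^+u\,d\mu\leq\ip{g}{u}.$$
\end{lem}
\begin{proof}
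Put $v=0$ in the first case. In both cases, start from $x\coloneqq c+v-g$. For $y\in C_c$ we have $\ip{x-c}{y-c}=-\ip{g}{y}\leq0$, so $P_{C_c}x=c$, and the limit is $c$ by hypothesis. Now
$$b^1=(c-Pg)^+=c-Pg+\chi_D(Pg)^+$$
is a non-negative starting point with the same limit, so $P_{C_c}b^1=c$. Since $c+u\in C_c$, we get $\ip{b^1-c}{u}\leq0$, which is the claim.
\end{proof}

\section{Main result: exactness and disjoint vectors}
We begin with the sufficiency of disjointness, which needs no assumption on $\mu$ or on the codimension.

\begin{prop}\label{prop:signed}
Let $V$ be a signed sublattice. Then, for all $p,x\in X^+$, the alternating projection sequences converge in norm to $P_{C_p}x$.
\end{prop}
\begin{proof}
Write $V=\sigma M$, so that $Q=\sigma P_M\sigma$. Let $r^n\coloneqq Q(b^n-p)$, so that $a^{n+1}=b^n-r^n$. Since $b^n\geq0$, we have $b^{n+1}=b^n-\kappa_nr^n$ for some function $0\leq\kappa_n\leq1$. With $m\coloneqq\sigma r^n\in M$, this gives
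$$\sigma r^{n+1}=P_M\big((1-\kappa_n)m\big).$$
The operator $P_M$ is positive and fixes $m^\pm$, hence $-m^-\leq\sigma r^{n+1}\leq m^+$. Thus $r^{n+1}$ lies pointwise between $0$ and $r^n$.

On the set $\{a^k<0\}$ we have $r^{k-1}>0$ and $b^k=0$. On this set, therefore, $r^n\geq0$ for all $n\geq k$, and by induction $a^n\leq0$ and $b^n=0$ for all $n\geq k$. We conclude by \eqref{eq:step} and Lemma \ref{lem:suff}, with $d^n=a^n$ and $g^n=(a^n)^-$.
\end{proof}

\begin{rmk}
The restriction $x\in X^+$ is needed even for $N=1$. In $\R^3$ take $V=\spa\{(1,1,-1)\}$, $p=0$ and $x=(-1,0,0)$. The nearest feasible point is $0$, whereas $b^1=(0,\frac13,0)$ and the limit is $(0,\frac16,\frac16)$.
\end{rmk}

\begin{thm}\label{thm:main}
Let $\mu$ be atomless and let $A$ have finite codimension. The following are equivalent:
\begin{itemize}
\item[(a)] $A^\perp$ has a basis of pairwise disjoint vectors;
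\item[(b)] $p+A$ is exact for every $p\in X^+$;
\item[(c)] $p+A$ is exact for some strictly positive $p\in X$.
\end{itemize}
\end{thm}

Before the proof, we show that exactness does not follow from the known conditions for norm convergence.

\begin{rmk}
In $L^2[0,1]$ let $V=\spa\{\cos2\pi s,\sin2\pi s\}$. Then $V\cap X^+=\{0\}$, so the sequences converge in norm by \cite{BB}. However, $A=1+A$ is not exact, since $V$ has no disjoint basis. For the same reason, exactness fails whenever one prescribes the moments of order $0,\ldots,N-1$ of a strictly positive function, with $N\geq2$.
\end{rmk}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Proposition \ref{prop:signed} gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is trivial. Assume (c). Let $v_1,\ldots,v_N$ be an orthonormal basis of $V$, let $\nu\coloneqq(v_1,\ldots,v_N)\colon Y\to\R^N$, and let $\Sigma$ be the essential range of $\nu$ with the origin removed. We claim that
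\begin{equation}\label{eq:angle}
\xi,\eta\in\Sigma,\quad\xi\cdot\eta<0\quad\Longrightarrow\quad\eta\text{ is a negative multiple of }\xi.
\end{equation}
Suppose that this fails. Then $\xi,\eta$ are linearly independent. So there are $\lambda\in\R^N$ and disjoint open balls $U\ni\xi$, $U'\ni\eta$ such that $\lambda\cdot\zeta>1$ for $\zeta\in U\cup U'$, and $\zeta\cdot\zeta'<0$ for $(\zeta,\zeta')\in U\times U'$.

The point $Qp$ is interior to the convex cone $Q(X^+)$ in $V$. Otherwise a supporting hyperplane would give a non-zero element of $V\cap X^+$ having non-positive inner product with $p$. Hence $Qp$ is interior to a simplex with vertices $Qf_0,\ldots,Qf_N$, where $f_j\in X^+$. This remains true if each $f_j$ is replaced by $\chi_{D^c}f_j$, provided $\mu(D)$ is small. Since $\mu$ is atomless, we can choose sets $F\subseteq\nu^{-1}(U)$ and $F'\subseteq\nu^{-1}(U')$ of positive measure such that, with $D\coloneqq F\cup F'$,
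\begin{equation}\label{eq:int}
Qp\in\operatorname{int}_V Q\big(X^+(D^c)\big).
\end{equation}
In particular $Q(X(D^c))=V$, so some $u\in A$ coincides with $\chi_{F'}$ on $D$. Put
$$v\coloneqq\lambda\cdot\nu\in V,\qquad g\coloneqq\chi_F,\qquad f\coloneqq u^-+v^-+\chi_{D^c}(Pg)^+\in X^+(D^c).$$
By \eqref{eq:int}, for small $\delta>0$ there is $f'\in X^+(D^c)$ with $Qf'=Q(p-\delta f)$. Then $c\coloneqq\delta f+f'$ vanishes on $D$, and $c+A=p+A$. Since $g\leq v^+$, Lemma \ref{lem:test} applies to $c,\delta g,\delta u,\delta v$. It yields $\int_{F'}(P\chi_F)^+d\mu\leq0$. On the other hand,
$$(P\chi_F)(s)=-\int_F\nu(s)\cdot\nu(s')\,d\mu(s')>0\qquad(s\in F').$$
This contradiction proves \eqref{eq:angle}.

Call a line through the origin {\em two-sided} if $\Sigma$ meets both of its half-lines. By \eqref{eq:angle}, every point of $\Sigma$ outside a two-sided line is orthogonal to it. After an orthogonal change of basis, the two-sided lines are therefore the first $k$ coordinate axes, for some $k\geq0$, and each of $v_1,\ldots,v_k$ is disjoint from all the other $v_j$.

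As there are no further two-sided lines, \eqref{eq:angle} also gives $\sum_{j>k}v_j(s)v_j(s')\geq0$ for almost all $s,s'$. This is the kernel of the projection on $\spa\{v_{k+1},\ldots,v_N\}$. That space is thus a sublattice, and it has a disjoint basis. Adding $v_1,\ldots,v_k$ to this basis proves (a).
\end{proof}

\section{All right-hand sides: subspaces of arbitrary codimension}
We now remove the assumptions on $\mu$ and on the codimension.

\begin{thm}\label{thm:all}
Let $A$ be a closed linear subspace of $X$.
\begin{itemize}
\item[(i)] The translates $p+A$, $p\in X^+$, are all fully exact if and only if $A$ is a martingale difference space.
\item[(ii)] They are all exact if and only if there is a partition $Y=Y_1\cup Y_2$ into sets reducing $A$ such that $A\cap X(Y_1)$ is a martingale difference space and $A^\perp\cap X(Y_2)$ is a signed sublattice.
\end{itemize}
In both cases the sequences converge in norm from all the starting points concerned.
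\end{thm}

\begin{rmk}
The condition $Q(X^+)\subseteq X^+$ of \cite{BB} is the case $A=X\ominus L'$ of (i). For a different example, let $X=L^2([0,1]^3)$, and let $L$ and $L'$ consist of the functions of $(s_1,s_2)$ and of $s_1$, respectively. For $A=L\ominus L'$, the space $V$ contains the constants. It also contains $f=\chi_{\{s_2<1/2\}}\operatorname{sgn}(s_3-\frac12)$, but not $|f|$. So $V\cap X^+\neq\{0\}$ and $Q$ is not positive, and yet the whole conclusion of von Neumann's theorem holds for $X^+$ and every translate of $A$ which meets it.
\end{rmk}

\begin{proof}[Proof of sufficiency]
By Proposition \ref{prop:signed}, it is enough to treat $A=L\ominus L'$ with $p\in X^+$ and $x\in X$. We extend the monotonicity argument of \cite[Theorem 5.1]{BB}.

The set $\{l\in L\colon0\leq l\leq p\}$ is upward directed, so its supremum $q$ belongs to $L$ and is the largest element of $L$ below $p$. For $u\in A$, the inequalities $-u\leq p$ and $-u\leq q$ are equivalent. Hence $C_q=C_p-p+q$. Put
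$$d^n\coloneqq a^n-p+q\in L,\qquad g^n\coloneqq P_L\big((a^n)^-\big).$$
Since $0\leq(a^n)^-\leq(d^n)^-\in L$, we have $0\leq g^n\leq(d^n)^-$. By \eqref{eq:step},
$$d^{n+1}=d^n+Pg^n=d^n+g^n-P_{L'}g^n\leq(d^n)^+.$$
Thus $\{(d^n)^+\}$ decreases, and for $n>k$ we have $d^n\leq0$ on $\{d^k<0\}\supseteq\supp g^k$. By Lemma \ref{lem:suff}, $d^n\to P_{C_q}d^1$ in norm. Translating back, $a^n\to P_{C_p}a^1=P_{C_p}x$.
\end{proof}

\begin{proof}[Proof of necessity]
The complements of $\supp A$ and of $\supp V$ reduce $A$. On them $A$ is respectively the zero space and the whole space, and both are martingale difference spaces. A sum of disjointly supported martingale difference spaces is again one. So we may remove these two sets and fix nowhere vanishing functions $w_A\in A$ and $w_V\in V$. For $W\in\{A,V\}$, let $\F_W$ be the $\sigma$-algebra generated by the quotients $u/w_W$, $u\in W$. Then
\begin{equation}\label{eq:incl}
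W\subseteq M(w_W,\F_W).
\end{equation}
We call {\em admissible} the set $Z=Y$ in case (i), and the sets $Z=\{v>0\}$, $v\in V$, in case (ii).

\smallskip\noindent
{\em Step 1. If $Z$ is admissible, $u\in A$ and $0\leq f\leq\chi_Zu^+$, then $Pf\leq u$ on $D\coloneqq Z\cap\{u\geq0\}$.}

Let $g\in X^+(D)$. In case (i) put $v=0$, and in case (ii) assume for the moment that $g\leq v^+$. Lemma \ref{lem:test} with $c=u^-+v^-+\chi_{D^c}(Pg)^+$ gives $\int_D(Pg)^+u\,d\mu\leq\ip{g}{u}$. By homogeneity and density, this holds for every $g\in X^+(D)$ in both cases. Therefore
$$\ip{Pf}{g}=\ip{f}{Pg}\leq\int_Du\,(Pg)^+d\mu\leq\ip{u}{g}\qquad(g\in X^+(D)),$$
as required.

\smallskip\noindent
{\em Step 2. If $Z$ is admissible and $F\in\F_A$, then $F\cap Z\in\G(Z)$.}

Let $u\in A$, $\theta\coloneqq u/w_A$, $\beta\in\R$ and $\varepsilon\in\{-1,1\}$. Let $0\leq f\leq|w_A|$ be supported in $Z\cap\{\theta>\beta,\ \varepsilon w_A>0\}$. For rational $\gamma<\beta$, the function
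$$u_\gamma\coloneqq\varepsilon w_A\,\frac{\theta-\gamma}{\beta-\gamma}$$
belongs to $A$, and $f\leq\chi_Zu_\gamma^+$. By Step 1, $Pf\leq u_\gamma$ on $Z\cap\{u_\gamma\geq0\}$, outside a null set independent of $\gamma$. At a point $s\in Z$ with $\theta(s)<\beta$, let $\gamma$ tend to $\theta(s)$ from the side on which $u_\gamma(s)>0$. We obtain $(Pf)(s)\leq0$.

Using both signs $\varepsilon$, homogeneity and density, we see that $Z\cap\{\theta>\beta\}$ repels $Z\cap\{\theta<\beta\}$. Applying this to $\beta+1/k$ and taking the union over $k$ gives $Z\cap\{\theta>\beta\}\in\G(Z)$. The claim follows because $\G(Z)$ is a $\sigma$-algebra.

\smallskip\noindent
{\em Step 3. The set on which $\F_W$ does not determine the sign of $w_W$.}

For $W\in\{A,V\}$ write $w=w_W$, and put
$$\alpha_\pm\coloneqq\E[(w^\pm)^2\,|\,\F_W],\qquad Y_W\coloneqq\{\alpha_+\alpha_->0\}\in\F_W.$$
Then $\alpha_++\alpha_->0$ everywhere, and
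\begin{equation}\label{eq:sign}
\{\pm w>0\}\setminus Y_W=\{\alpha_\mp=0\}\in\F_W.
\end{equation}
For $G\in\F_W$ with $G\subseteq Y_W$, the function
$$f_G\coloneqq\chi_G\,\frac{\alpha_-w^++\alpha_+w^-}{\alpha_++\alpha_-}\in X^+$$
has support $G$ and satisfies $\E[wf_G\,|\,\F_W]=0$. So $f_G\in W^\perp$, by \eqref{eq:cond} and \eqref{eq:incl}.

We claim that {\em if such a set $G$ repels $G^c$, then it reduces $A$}. Indeed, $Pf_G\in\{0,f_G\}$ vanishes on $G^c$. For $0\leq g\leq f_G$, the functions $Pg$ and $P(f_G-g)$ are non-positive on $G^c$ and have sum zero there, so both vanish there. These $g$ span a dense subspace of $X(G)$, which proves the claim.

\smallskip\noindent
{\em Step 4. There is a reducing set $Y_1\in\F_A$ such that $V\cap X(Y_1^c)$ is a signed sublattice and $F\cap Y_1\in\G(Y_1)$ for every $F\in\F_A$. In case (i), $Y_1=Y$.}

Case (i) is Step 2, so consider case (ii). We first show that
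\begin{equation}\label{eq:cross}
F\cap G\ \text{ repels }\ F^c\cap G^c\qquad(F\in\F_A,\ G\in\F_V).
\end{equation}
The sets $G$ which satisfy \eqref{eq:cross} for all $F\in\F_A$ form a $\sigma$-algebra, by the argument used for $\G(Z)$. Write $z=w_V$. It suffices to consider $G=\{v/z>\beta\}$, where $v\in V$ and $\{v/z=\beta\}$ is null, since these sets generate $\F_V$. With $v'\coloneqq v-\beta z$,
$$G=\{v'>0,z>0\}\cup\{v'<0,z<0\},\qquad G^c=\{v'>0,z<0\}\cup\{v'<0,z>0\}.$$
Any piece of $G$ and any piece of $G^c$ lie together in one of the admissible sets $\{\pm v'>0\}$, $\{\pm z>0\}$. Hence \eqref{eq:cross} follows from Step 2.

Let $G\in\F_V$ with $G\subseteq Y_V$. By Step 3, $G$ is the support of an element of $V^\perp=A$, so $G\in\F_A$. By \eqref{eq:cross} with $F=G$, it repels $G^c$, and therefore it reduces $A$. Thus $\chi_Gz\in V$ for all such $G$. Together with \eqref{eq:incl}, this gives
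$$V\cap X(Y_V)=M(z,\F_V)\cap X(Y_V),$$
which is a signed sublattice.

Put $Y_1\coloneqq Y_V^c$, a reducing set in $\F_A$. By \eqref{eq:sign}, the sets $G_\pm\coloneqq Y_1\cap\{\pm z>0\}$ belong to $\F_V$. For $F\in\F_A$, the set $F\cap G_\pm$ repels $F^c\cap G_\pm$ by Step 2, and it repels $F^c\cap G_\mp$ by \eqref{eq:cross}. So $F\cap Y_1\in\G(Y_1)$.

\smallskip\noindent
{\em Step 5. The space $A_1\coloneqq A\cap X(Y_1)$ is a martingale difference space.}

Write $w=w_A$ and $Y'\coloneqq Y_1\cap Y_A\in\F_A$. Since $Y_1$ is reducing, Step 4 shows that each $\F_A$-measurable subset of $Y'$ repels its complement in $Y$. By Step 3 it reduces $A$. As above, $A\cap X(Y')=M(w,\F_A)\cap X(Y')$, so $P$ is given on $X(Y')$ by \eqref{eq:cond}. That formula shows that $Y'\cap\{w>0\}\in\G(Y_1)$. Also $(Y_1\setminus Y_A)\cap\{w>0\}\in\G(Y_1)$, by \eqref{eq:sign} and Step 4.

Hence, on $Y_1$, the sign of $w$ and all the quotients $u/w$, $u\in A$, are $\G(Y_1)$-measurable. In other words, $A_1$ is contained in the closed sublattice $L\coloneqq M(|w|,\G(Y_1))$ of $X(Y_1)$. Let $L'\coloneqq L\ominus A_1$ and $f\in L'$. Then $Pf^+=Pf^-$ and $\{f>0\}\in\G(Y_1)$, so
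$$\|Pf^+\|^2=\ip{Pf^+}{f^-}\leq0.$$
Thus $f^+\in L'$. So $L'$ is a closed sublattice, and $A_1=L\ominus L'$.
\end{proof}

\section{A step further: the homogeneous problem alone}
In this last section we take $p=0$, as in \cite{BM}, and we ask only that $A$ itself be exact. Let
$$C\coloneqq A\cap X^+,\qquad S\coloneqq\supp C,\qquad K\coloneqq\{a\in A\colon\ip{a}{t}\geq0\ \text{ for all }t\in C\},$$
and fix $t_0\in C$ with support $S$. The dual cone of $P(X^+)$ in $A$ is $C$, so $K=\overline{P(X^+)}$ by the bipolar theorem.

\begin{lem}\label{lem:hom}
Let $A$ be exact and $a\in K$. Then $P_Ca=0$ on $\{a<0\}$, and
$$\ip{a^-}{t}\leq\ip{P_Ca-a}{t}\leq\ip{P_Ca}{t}\qquad(t\in C).$$
\end{lem}
\begin{proof}
The weak limit is a non-expansive function of $a^1$. It agrees with $P_C$ on $P(X^+)$, hence on $K$. For the sequence with $a^1=a$, formula \eqref{eq:step} therefore gives
$$\ip{P_Ca-a}{t}=\sum_{n\geq1}\ip{(a^n)^-}{t}\geq\ip{a^-}{t}.$$
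For $t=P_Ca$ the left side is zero, so $a^-$ and $P_Ca$ are disjoint. The remaining inequality holds because $a\in K$.
\end{proof}

We first dispose of the part of $Y$ on which all feasible points vanish.

\begin{prop}\label{prop:red}
The subspace $A$ is exact if and only if $S$ reduces $A$ and $A\cap X(S)$ is exact in $X(S)$. In this case $A\cap X(S)=\overline{\spa}\,C$.
\end{prop}
\begin{proof}
Let $A$ be exact and $u\in A\cap C^\perp$. For every $\lambda\in\R$ we have $t_0+\lambda u\in K$ and $P_C(t_0+\lambda u)=t_0$. By Lemma \ref{lem:hom}, $t_0+\lambda u\geq0$ on $S$ for all $\lambda$, so $u=0$ on $S$. The two summands of $A=\overline{\spa}\,C\oplus(A\cap C^\perp)$ thus lie in $X(S)$ and $X(S^c)$, and $S$ reduces $A$. Finally, whenever $S$ reduces $A$, the problem on $S^c$ is exact because its only feasible point is $0$.
\end{proof}

Since $A\cap X(S)$ equals its translate by $t_0$, Theorem \ref{thm:main} gives the following.

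\begin{coro}
Let $\mu$ be atomless and let $A$ have finite codimension. Then $A$ is exact if and only if $S$ reduces $A$ and $A^\perp\cap X(S)$ has a basis of pairwise disjoint vectors.
\end{coro}

In general, Proposition \ref{prop:red} leaves us with the case $A=\overline{\spa}\,C$. There, exactness can be read from the first two steps of the iteration.

\begin{thm}\label{thm:hom}
Let $A=\overline{\spa}\,C$. The following are equivalent:
\begin{itemize}
\item[(a)] $A$ is exact;
\item[(b)] for all $x\in X^+$ and $u\in A$, the set $\{Px<0,\ u>0\}$ repels $\{Px<0,\ u\leq0\}$;
\item[(c)] for every starting point $x\in X^+$, one has $a^2\leq0$ on $\{a^1<0\}$;
\item[(d)] for every starting point $x\in X^+$, the sequences converge in norm to $P_Cx$.
\end{itemize}
\end{thm}

\begin{proof}
(b)$\Rightarrow$(c). Let $g\coloneqq(a^1)^-$ and $F\coloneqq\{a^1<0,\ a^2>0\}$. On $F$ we have $Pg-g=a^2>0$, and $P(\chi_Fg)\geq Pg$ by (b) with $u=a^2$. If $F$ were not null, we would get $\ip{P(\chi_Fg)}{\chi_Fg}>\|\chi_Fg\|^2$, which is impossible.

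\smallskip
(c)$\Rightarrow$(d). Fix $k\geq1$, and suppose that $a^n\leq0$ on $\{a^k<0\}$ for some $n\geq k$. Applying (c) to the starting point $b^{n-1}+\varepsilon b^{k-1}$, with $\varepsilon>0$, we find that $P\big((a^n+\varepsilon a^k)^+\big)\leq0$ on $\{a^k<0\}$. Letting $\varepsilon\to0$ gives $a^{n+1}\leq0$ there. By induction, Lemma \ref{lem:suff} applies with $d^n=a^n$ and $g^n=(a^n)^-$.

\smallskip
The implication (d)$\Rightarrow$(a) is trivial, so it remains to prove (a)$\Rightarrow$(b). We may assume $S=Y$. Fix $x\in X^+$, let $c\coloneqq P_Cx$, and consider the closed convex set
$$H\coloneqq\big\{g\in X^+(\{c=0\})\colon\ip{g}{t}\leq\ip{c}{t}\ \text{ for all }t\in C\big\}.$$
Let $Z\coloneqq\supp H$ and $\G\coloneqq\G(Z)$. Every non-negative minorant of an element of $H$ lies in $H$, so we can choose $h\in H$ with support $Z$ and $h\leq t_0$. By Lemma \ref{lem:hom}, $a^-\in H$ whenever $a\in K$ and $P_Ca=c$. In particular $\{Px<0\}\subseteq Z$. It is therefore enough to prove that
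\begin{equation}\label{eq:goal}
u/t_0\ \text{ is $\G$-measurable on $Z$ for every }u\in A.
\end{equation}

\noindent
{\em Step 1. Consequences of Lemma \ref{lem:hom}.}
For $0\leq g\leq h$, the point $a=c-Pg$ belongs to $K$ and satisfies $P_Ca=c$. So $a^-\in H$, and hence
\begin{equation}\label{eq:off}
Pg\leq c\ \text{ on }Z^c\qquad(0\leq g\leq h).
\end{equation}
Moreover $a^-=\chi_Z(Pg)^+$, so Lemma \ref{lem:hom} gives
\begin{equation}\label{eq:on}
\int_Z(Pg)^+t\,d\mu\leq\ip{g}{t}\qquad(t\in C).
\end{equation}
By homogeneity and density, \eqref{eq:on} holds for all $g\in X^+(Z)$. Taking $g$ supported in $\{t=0\}$, we obtain
\begin{equation}\label{eq:zero}
Z\cap\{t=0\}\in\G\qquad(t\in C).
\end{equation}
By the duality argument in Step 1 of the proof of Theorem \ref{thm:all}, inequality \eqref{eq:on} also gives $Pf\leq t_0$ on $Z$ whenever $0\leq f\leq\chi_Zt_0$.

\smallskip\noindent
{\em Step 2. The diagonal part of $P$.}
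For a finite partition $\Pi$ of $Z$ into sets of $\G$, put
$$\Delta_\Pi\coloneqq\sum_{F\in\Pi}\chi_FP(\chi_Fh).$$
Then $\|\Delta_\Pi\|\leq\|h\|$ and $\Delta_\Pi\leq t_0$. Since disjoint sets of $\G$ repel each other, $\Delta_\Pi$ increases when $\Pi$ is refined. So the net converges in norm to its supremum $\Delta\leq t_0$.

Fix $t\in t_0+C$. Let $\psi_t$ be the least $\G$-measurable majorant of $\Delta/t$ on $Z$, that is, the essential infimum of all such majorants. Clearly $\psi_t\leq1$. Also $\psi_t>0$. Indeed, for $F=\{\psi_t\leq0\}\in\G$ we have
$$\|P(\chi_Fh)\|^2=\int_Fh\,P(\chi_Fh)\,d\mu\leq\int_Fh\,\Delta\,d\mu\leq0.$$
Hence $\chi_Fh$ is orthogonal to $t_0\in A$, and $F$ is null.

\smallskip\noindent
{\em Step 3. We have $\Delta=\psi_t\,t$ on $Z$.}
Let $\rho>1$, $\alpha>0$ and $G\coloneqq\{\alpha<\psi_t\leq\rho\alpha\}\in\G$. Let $\Pi$ be a partition as above for which $G$ is a union of cells. For each cell $F\subseteq G$ put
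$$y_F\coloneqq\rho(\alpha t+c)-P(\chi_Fh),\qquad a_F\coloneqq\rho\big(\alpha t+c-P(\chi_Fh)\big)\in K.$$
We have $y_F\geq0$ on $Z^c$ by \eqref{eq:off}, and on $Z\setminus F$ because $F\in\G$. On $F$,
$$y_F=\rho\alpha t-\Delta_\Pi\geq\psi_t\,t-\Delta\geq0,\qquad a_F=\rho(\alpha t-\Delta_\Pi).$$
In particular $y_F\in C$.

Let $G_\Pi$ be the smallest set of $\G$, modulo null sets, which contains $G\cap\{\Delta_\Pi>\alpha t\}$. By Lemma \ref{lem:hom}, $P_Ca_F$ vanishes on $F\cap\{\Delta_\Pi>\alpha t\}$. By \eqref{eq:zero} and the minimality of $G_\Pi$, it vanishes on all of $F\cap G_\Pi$. Since $P_C$ is non-expansive,
$$\int_{F\cap G_\Pi}(\psi_t\,t-\Delta)^2d\mu\leq\|y_F-P_Ca_F\|^2\leq\|y_F-a_F\|^2\leq(\rho-1)^2\int_Fh^2d\mu.$$
Sum over the cells $F\subseteq G$, and let $\Pi$ run through a refining sequence along which $\Delta_\Pi$ increases to $\Delta$. The sets $G_\Pi$ increase to $G$: on the remainder, which belongs to $\G$, we have $\Delta\leq\alpha t$ and hence $\psi_t\leq\alpha$, so the remainder is null. Therefore
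$$\int_G(\psi_t\,t-\Delta)^2d\mu\leq(\rho-1)^2\int_Gh^2d\mu.$$
Summing over $\alpha=\rho^{-j}$, $j\geq1$, we get $\int_Z(\psi_t\,t-\Delta)^2d\mu\leq(\rho-1)^2\|h\|^2$. Now let $\rho\to1$.

\smallskip
By Step 3, the quotient $t/t_0=\psi_{t_0}/\psi_t$ is $\G$-measurable on $Z$ for every $t\in t_0+C$. These vectors span a dense subspace of $A$, and \eqref{eq:goal} follows.
\end{proof}

In $\ell^2(\N)$, with standard basis $\{e_i\}$, the criterion becomes explicit. The same statement and proof apply in $\R^m$.

\begin{coro}\label{cor:ell2}
Let $A=\overline{\spa}\,C\subseteq\ell^2(\N)$ and $\pi_i\coloneqq Pe_i$. Then $A$ is exact if and only if, whenever $\ip{\pi_i}{\pi_j}>0$, either $\pi_i$ and $\pi_j$ are proportional or the segment $[\pi_i,\pi_j]$ contains a non-negative vector.
\end{coro}
\begin{proof}
Condition (b) of Theorem \ref{thm:hom} fails precisely when, for some $i,j$ with $\ip{\pi_i}{\pi_j}>0$, there are $u\in A$ and $x\in X^+$ such that
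$$\ip{u}{\pi_i}>0\geq\ip{u}{\pi_j},\qquad\ip{x}{\pi_i}<0,\qquad\ip{x}{\pi_j}<0.$$
Such a $u$ exists if and only if $\pi_i,\pi_j$ are not proportional. No such $x$ exists if and only if the convex cone $\{(\ip{x}{\pi_i},\ip{x}{\pi_j})\colon x\in X^+\}$ misses the open negative quadrant. By separation in $\R^2$, this means that $[\pi_i,\pi_j]$ meets $X^+$.
\end{proof}

\begin{rmk}
Theorem \ref{thm:main} fails in the presence of atoms. Let $m_1,m_2\in\ell^2(\N)$ be non-negative, with support $\{3,4,\ldots\}$ and $m_1\leq2m_2\leq4m_1$. Let $V$ be spanned by $v_k\coloneqq e_k-\varepsilon m_k$, $k=1,2$, where $\varepsilon>0$. The vectors $\nu(j)\coloneqq(v_{1,j},v_{2,j})$ are not contained in two lines through the origin, so $V$ has no disjoint basis. The subspace $A$ is given by the equations $u_k=\varepsilon\ip{m_k}{u}$, $k=1,2$. Hence $A=C-C$, and $A$ contains a strictly positive vector.

If $\Gamma$ is the Gram matrix of $v_1,v_2$, then $\ip{\pi_i}{\pi_j}=-\nu(i)\cdot\Gamma^{-1}\nu(j)$ for $i\neq j$. The off-diagonal entry of $\Gamma^{-1}$ is negative, and $\Gamma^{-1}\to I$ as $\varepsilon\to0$. Since $m_1$ and $m_2$ are comparable, for small $\varepsilon$ we have $\Gamma^{-1}\nu(j)\leq0$ for all $j\geq3$. Then $\pi_1,\pi_2\geq0$, and $\ip{\pi_i}{\pi_j}\leq0$ for distinct $i,j\geq3$. So $A$ is exact by Corollary \ref{cor:ell2}.
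\end{rmk}

\begin{rmk}
Our results do not decide the exactness of a single translate $p+A\neq A$ outside the setting of Theorem \ref{thm:main}. The criterion of Theorem \ref{thm:hom} uses the fact that $C$ is a cone, which forces the nearest point to vanish wherever a truncation has occurred. For a translate this need not happen, and the passage from $p$ to $q$ in the proof of Theorem \ref{thm:all} suggests that one should first tighten the redundant constraints.
\end{rmk}

\end{document}
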